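# A Short Proof of the Generalization Bound for Class Probability Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider class probability matching with calibrated networks (CPMCN), the label shift adaptation method of Wen, Betken and Hang (2024), and give a short proof of its generalization bound and its weight estimation error bound. The proof rests on one random matrix, evaluated at the true class probability ratio. Its row sums give the matching residual, and its quadratic form converts that residual into a weight error. Consequently, no concentration inequality is needed at the estimated weights. The target risk is then bounded by two applications of $\log t\le t-1$. We work under the boundedness conditions used in the original proof and show by examples that they cannot simply be omitted.

## 1 Introduction

Under label shift, a source distribution $P$ and a target distribution $Q$ share their class-conditional distributions but weight the classes differently. A source predictor can be corrected for the target once the ratio $w^*$ of the class probabilities is known (Saerens et al., 2002). A guarantee for such a method must control both the error in estimating $w^*$ and the effect of this error on the corrected predictor.

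One line of work estimates $w^*$ from linear matching equations. Its error is governed by the spectrum of a confusion matrix or a Gram matrix (Lipton et al., 2018; Dussap et al., 2023). A second line maximizes a concave likelihood (Saerens et al., 2002; Alexandari et al., 2020). For the likelihood equations, Tasche (2014) derives uniqueness from a negative definite Jacobian. Garg et al. (2020) bound the weight error through the smallest eigenvalue of the Hessian, and they relate identifiability to the soft confusion matrix.

The CPMCN method of Wen et al. (2024) solves $K$ nonlinear matching equations by least squares. Their main result, Theorem 5.5, bounds its excess cross-entropy risk in the target domain, and builds on their weight error bound, Theorem 5.4. Wen et al. (2023; 2025) obtain related rates for kernel logistic regression. The original proof is the only proof of the CPMCN bound known to us. It passes through two population-level theorems, four propositions and five lemmas proved for the purpose.

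In this paper, we replace this chain by four short steps. Our contributions are the following.

*(i)* We bound the weight error by one deterministic inequality, using a matrix that does not depend on the estimated weights.

*(ii)* We transfer the risk from source to target in a single calculation, which handles the predictor error and the weight error together.

*(iii)* Separately from the proof, we explain the role of the boundedness conditions, which appear in the original proofs but not in the original statements.

## 2 Preliminaries

### 2.1 Domain Adaptation

Let $P$ and $Q$ be distributions on $\mathcal X\times[K]$. We observe an i.i.d. sample $D_p$ of $n_p\ge2$ labeled points from $P$ and, independently, an i.i.d. sample $D_q^u$ of $n_q\ge2$ points from the marginal $Q_X$. Expectations over $P_X$ and $Q_X$ are written $\mathbb E_p$ and $\mathbb E_q$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

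A predictor $f$ maps $\mathcal X$ to the probability simplex in $\mathbb R^K$. Its source risk is $\mathcal R_p(f):=\int-\log f_y(x)\,dP(x,y)$. The minimum $\mathcal R_p^*$ is attained at $\eta(x):=(p(k|x))_{k\in[K]}$, and we write $\mathcal E_p(f):=\mathcal R_p(f)-\mathcal R_p^*$. The target quantities $\mathcal R_q$, $\mathcal R_q^*$ and $\mathcal E_q$ are defined in the same way.

For $s\in[0,1]$ and $t\in(0,1]$, let $d(s,t):=s\log(s/t)-s+t$. As a function of $s$, it vanishes together with its derivative at $s=t$, and its second derivative is $1/s\ge1$. Hence $d(s,t)\ge(s-t)^2/2$. For predictors with positive entries, this gives the familiar Pinsker-type inequality

$$\mathcal E_p(f)=\mathbb E_p\sum_k d(\eta_k,f_k)\ \ge\ \tfrac12\,\mathbb E_p\|f-\eta\|^2. \tag{1}$$

### 2.2 Label Shift

**Assumption 2.1 (Label Shift).** For every $k\in[K]$, we have $p(k),q(k)>0$ and $p(x|k)=q(x|k)$.

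Put $\pi_k:=p(k)$, $w_k^*:=q(k)/p(k)$, $a:=\min_k w_k^*$ and $b:=\max_k w_k^*$. For a predictor $f$ and a weight vector $w$, the reweighted predictor is $f^w_k:=w_kf_k/\langle w,f\rangle$. Assumption 2.1 says that $dQ(x,y)=w^*_y\,dP(x,y)$, so

$$dQ_X=\langle w^*,\eta\rangle\,dP_X,\qquad q(k|x)=\eta_k^{w^*}(x). \tag{2}$$

## 3 Class Probability Matching Algorithm

In this section, we recall the estimator analyzed by Wen et al. (2024). It is the empirical version of the equation $\pi=\mathbb E_q[\eta/\langle w^*,\eta\rangle]$, which follows from Eq. (2).

**Estimation of the probability ratio.** Let $\widehat f$ minimize the empirical cross-entropy risk on $D_p$ over a class $\mathcal F$ of calibrated networks (their Eq. (17)). Let $\widehat\pi$ be the vector of label frequencies in $D_p$. Define

$$G(w):=\frac1{n_q}\sum_{x\in D_q^u}\frac{\widehat f(x)}{\langle w,\widehat f(x)\rangle},\qquad \widehat w\in\arg\min_{w}\|G(w)-\widehat\pi\|^2. \tag{3}$$

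**The predictor for the target domain.** The output is $\widehat q:=\widehat f^{\,\widehat w}$. The algorithm also reports the normalized weight $\overline w:=\widehat w/\langle\widehat w,\widehat\pi\rangle$, which yields the same $\widehat q$.

**Boundedness conditions.** The original analysis fixes constants $\delta,c\in(0,1)$ and uses two conditions:

- **(B1)** $f_k(x)\ge\delta$ for all $f\in\mathcal F$, $k$ and $x$ (see the proof of their Proposition B.6).
- **(B2)** The weights in Eq. (3) range over a box $[c,1/c]^K$ containing $w^*$ (see the proofs of their Lemma B.5 and Proposition B.7).

## 4 Theoretical Results

In this section, we state the two bounds and compare our proof with the original one.

**Assumption 4.1 (Linear Independence).** The $K$ class-conditional distributions are linearly independent as measures.

Consider the soft confusion matrix of the true source predictor and its smallest eigenvalue,

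$$C:=\mathbb E_p[\eta\eta^\top],\qquad \lambda:=\lambda_{\min}(C).$$

Assumption 4.1 gives $\lambda>0$, as in Garg et al. (2020, Proposition 1). Indeed, if $v^\top Cv=0$, then the measure $\langle v,\eta\rangle\,dP_X=\sum_kv_k\pi_k\,dP(\cdot\,|k)$ vanishes, and so $v=0$.

We define $\mathrm{VC}(\mathcal F)$ as the largest VC dimension of the families $\{\{x:f_k(x)<s\}:f\in\mathcal F\}$ over fixed $k$ and $s$. This is at most the VC-subgraph dimension (pseudo-dimension), so the results also hold with that definition. We make the usual measurability conventions and set

$$\varepsilon:=\Big(\inf_{f\in\mathcal F}\mathcal R_p(f)-\mathcal R_p^*\Big)+\sqrt{\frac{\mathrm{VC}(\mathcal F)\log n_p}{n_p}}+\sqrt{\frac{\log n_p}{n_p}}+\frac{\log n_q}{n_q}.$$

The symbol $\lesssim$ hides a factor depending only on $K$, $\lambda$, $a$, $b$, $c$ and $\delta$.

**Theorem 4.2 (Weight Estimation Error and Generalization Bounds).** *Suppose that Assumptions 2.1 and 4.1 and conditions (B1) and (B2) are satisfied. With probability at least $1-2/n_p-1/n_q$,*

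$$\|\widehat w-w^*\|^2+\|\overline w-w^*\|^2\lesssim\varepsilon\qquad\text{and}\qquad\mathcal R_q(\widehat q)-\mathcal R_q^*\lesssim\varepsilon.$$

This contains Theorems 5.4 and 5.5 of Wen et al. (2024). Their numerical coefficients are absorbed by $\lesssim$, and their probability is $1-2/n_p-2/n_q$. The proof is in Appendix A.

**Remark 4.3.** *Only the last step of the proof uses (B1) or the way $\widehat f$ is trained. For any predictor $\widehat f$ with positive entries computed from $D_p$, the first three steps give both bounds with $\mathcal E_p(\widehat f)+\log n_p/n_p+\log n_q/n_q$ in place of $\varepsilon$. This covers calibration on held-out source data.*

**Comparison of the weight error analyses.** The original proof compares the empirical and population matching maps at both $w^*$ and $\widehat w$, and then inverts a matrix depending on $\widehat w$. Since $\widehat w$ is random, both operations require estimates that are uniform in $w$. We instead apply a monotonicity identity directly to the empirical map, so that only an average evaluated at $w^*$ has to concentrate.

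The identity expresses the known concavity of the mixture log-likelihood, and its population version is how Wen et al. (2024) prove their Theorem 3.1. Concentrating only at the true parameter is also a known device in M-estimation (e.g., Ostrovskii and Bach, 2021). Our observation is that a single estimate of $C$ supplies both the residual and the curvature.

**Comparison of the risk analyses.** The original proof introduces the intermediate predictor $\widehat f^{\,w^*}$ and treats two errors separately. One needs a second-order expansion and several quotient estimates, and the other needs a Lagrange multiplier argument (their results B.7–B.10). Eq. (8) below replaces all four results.

**The role of the boundedness conditions.** Wen et al. (2024) write the minimization in Eq. (3) over $\mathbb R^K$ and impose (B2) in the proofs. The bounds are false for arbitrary minimizers over $\mathbb R^K$. The risk bound also fails if (B2) is weakened to nonnegativity, or if (B1) is dropped. Appendix B.2 gives an example for each case. When $\varepsilon$ is small, however, our argument covers the unconstrained problem as well.

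**Proposition 4.4 (Unconstrained Matching).** *Suppose that Assumptions 2.1 and 4.1 and condition (B1) are satisfied. There is $\varepsilon_0>0$, depending only on $K,\lambda,a,b,\delta$, such that if $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-2/n_p-1/n_q$. The minimum in Eq. (3) over $\mathbb R^K$ is attained at a positive vector, and every nonnegative minimizer satisfies the bounds of Theorem 4.2, with constants not involving $c$.*

## 5 Conclusion

The guarantees for CPMCN reduce to two deterministic inequalities, Eq. (6) and Eq. (8), together with standard concentration bounds. The first turns an estimate of the soft confusion matrix into a weight error bound. The second turns the weight error and the source risk into a target risk bound. Neither involves the network class, so sharper source risk bounds can be inserted through Remark 4.3.

## A Proof of Theorem 4.2

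We use the following textbook results and no others.

- **Hoeffding's inequality** (Hoeffding, 1963). With probability at least $1-\beta$, the average of $n$ i.i.d. variables with values in $[0,L]$ is within $L\sqrt{\log(2/\beta)/(2n)}$ of its expectation.
- **The VC inequality and Sauer's lemma** (Devroye et al., 1996, Theorems 12.5 and 13.2). Suppose that a family $\mathcal A$ of sets picks out at most $S$ subsets from any $n$ points. Then the empirical measure $P_n$ of $n$ i.i.d. draws from $P$ satisfies $\Pr(\sup_{A\in\mathcal A}|P_n(A)-P(A)|>\tau)\le8Se^{-n\tau^2/32}$. If $\mathcal A$ has VC dimension at most $V$, one can take $S=(n+1)^V$.

The proof is organized around the quantities

$$M(x):=\frac{\widehat f(x)\widehat f(x)^\top}{\langle w^*,\widehat f(x)\rangle},\qquad \widehat C:=\frac1{n_q}\sum_{x\in D_q^u}M(x),\qquad \Delta:=\sqrt K\,\|\widehat C-C\|+\|\widehat\pi-\pi\|.$$

**Step 1: The weight error is controlled by $\Delta$.** The entries of a predictor sum to one, so $\widehat C\mathbf 1=G(w^*)$ and $C\mathbf 1=\pi$. Therefore

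$$\|G(w^*)-\widehat\pi\|\le\Delta. \tag{4}$$

Let $w=w^*+u$ be any nonzero vector with nonnegative entries. Since $0<\langle w,\widehat f\rangle\le b+\|u\|$, subtracting the two fractions gives

$$\langle u,G(w^*)-G(w)\rangle=\frac1{n_q}\sum_{x\in D_q^u}\frac{\langle u,\widehat f(x)\rangle^2}{\langle w^*,\widehat f(x)\rangle\langle w,\widehat f(x)\rangle}\ \ge\ \frac{u^\top\widehat Cu}{b+\|u\|}\ \ge\ \frac{(\lambda-\Delta)\|u\|^2}{b+\|u\|}. \tag{5}$$

For the rest of this proof, take $w=\widehat w$ and $u=\widehat w-w^*$. The residual of $\widehat w$ in Eq. (3) is at most that of $w^*$. By Eq. (4), the left-hand side of Eq. (5) is then at most $2\Delta\|u\|$. Rearranging yields

$$\lambda\|u\|\le\Delta\,(2b+3\|u\|). \tag{6}$$

By (B2), $\|u\|\le\sqrt K/c$. Inserting this on the right-hand side gives $\|u\|\lesssim\Delta$.

For the normalized weight, put $s:=\langle\widehat w,\widehat\pi\rangle\ge c$. Since $\langle w^*,\pi\rangle=1$, we have $|s-1|=|\langle u,\widehat\pi\rangle+\langle w^*,\widehat\pi-\pi\rangle|\lesssim\Delta$. Hence $\|\overline w-w^*\|=\|u-(s-1)w^*\|/s\lesssim\Delta$.

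**Step 2: $\Delta$ is controlled by the source risk.** Given $D_p$, the matrix $\widehat C$ is an average of i.i.d. matrices with entries in $[0,1/a]$. Apply Hoeffding's inequality to each entry of $\widehat C$, conditionally on $D_p$, and to each entry of $\widehat\pi$. With probability at least $1-1/n_q-1/n_p$,

$$\|\widehat C-\mathbb E_qM\|^2\le\frac{K^2\log(2K^2n_q)}{2a^2n_q},\qquad\|\widehat\pi-\pi\|^2\le\frac{K\log(2Kn_p)}{2n_p}.$$

By Eq. (2),

$$\mathbb E_qM-C=\mathbb E_p\big[\langle w^*,\eta-\widehat f\rangle M+\widehat f\widehat f^\top-\eta\eta^\top\big].$$

Since $\|M\|\le1/a$ and $\|\widehat f\|,\|\eta\|\le1$, the integrand has norm at most $(\|w^*\|/a+2)\|\widehat f-\eta\|$. Eq. (1) then gives $\|\mathbb E_qM-C\|^2\lesssim\mathcal E_p(\widehat f)$. On the above event, we conclude that

$$\Delta^2\lesssim\mathcal E_p(\widehat f)+\frac{\log n_p}{n_p}+\frac{\log n_q}{n_q}. \tag{7}$$

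**Step 3: The target risk is controlled by the source risk and the weight error.** By Eq. (2) and the definition of $\widehat q$,

$$\mathcal E_q(\widehat q)=\mathbb E_p\Big[\sum_kw_k^*\eta_k\log\frac{\eta_k}{\widehat f_k}+\sum_kw_k^*\eta_k\log\frac{w_k^*}{\widehat w_k}+\langle w^*,\eta\rangle\log\frac{\langle\widehat w,\widehat f\rangle}{\langle w^*,\eta\rangle}\Big].$$

Apply $\log t\le t-1$ to the last two terms. The second term is at most $\sum_k\eta_ku_k^2/\widehat w_k-\langle u,\eta\rangle$. The third is at most $\langle w^*,\widehat f-\eta\rangle+\langle u,\widehat f\rangle$. Adding up,

$$\mathcal E_q(\widehat q)\le\mathbb E_p\Big[\sum_kw_k^*\,d(\eta_k,\widehat f_k)+\sum_k\frac{\eta_ku_k^2}{\widehat w_k}+\langle u,\widehat f-\eta\rangle\Big]\le(b+1)\,\mathcal E_p(\widehat f)+\Big(\frac1c+\frac12\Big)\|u\|^2. \tag{8}$$

The last inequality uses $d\ge0$, $\widehat w_k\ge c$, the bound $\langle u,\widehat f-\eta\rangle\le\frac12\|u\|^2+\frac12\|\widehat f-\eta\|^2$, and Eq. (1).

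**Step 4: The source risk.** This step is the classical reduction of a bounded loss to its level sets (Vapnik, 1998). Write $n:=n_p$, $V:=\mathrm{VC}(\mathcal F)$ and $B:=\log(1/\delta)$. Consider the sets

$$A_{f,k,j}:=\{(x,y):y=k,\ -\log f_k(x)>jB/n\},\qquad f\in\mathcal F,\ k\in[K],\ j\in[n].$$

By Sauer's lemma for each pair $(k,j)$, they pick out at most $Kn(n+1)^V$ subsets from any $n$ points. By the VC inequality, with probability at least $1-1/n$, all of them satisfy

$$|P_n(A_{f,k,j})-P(A_{f,k,j})|\le\tau:=\sqrt{32\log\big(8Kn^2(n+1)^V\big)/n}.$$

By (B1), the loss $-\log f_y(x)$ lies in $[0,B]$. It therefore exceeds $\frac Bn\sum_{k,j}\mathbf 1_{A_{f,k,j}}(x,y)$ by an amount in $[0,B/n]$. Hence the empirical and true risks of every $f\in\mathcal F$ differ by at most $B(K\tau+1/n)$. Since $\widehat f$ minimizes the empirical risk,

$$\mathcal E_p(\widehat f)\le\inf_{f\in\mathcal F}\mathcal E_p(f)+2B(K\tau+1/n)\lesssim\varepsilon. \tag{9}$$

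With probability at least $1-2/n_p-1/n_q$, Eq. (7) and Eq. (9) hold together, and then $\Delta^2\lesssim\varepsilon$. Step 1 gives the weight error bound, and Eq. (8) gives the generalization bound. $\square$

## B Proofs Related to the Boundedness Conditions

Nothing in this appendix is needed for Theorem 4.2.

### B.1 Proof of Proposition 4.4

Steps 2 and 4 do not use (B2), and they give $\Delta^2\lesssim\varepsilon$ with the stated probability. Choose $\varepsilon_0$ so that this forces $\Delta\le\lambda a/(8b)$.

Every nonnegative minimizer satisfies Eq. (6), which now gives $\|u\|\le4b\Delta/\lambda\le a/2$. It therefore lies in the box with $c=\min\{a/2,1/(2b)\}$, and the remainder of Appendix A applies.

For existence, maximize

$$L(w):=\frac1{n_q}\sum_{x\in D_q^u}\log\langle w,\widehat f(x)\rangle-\langle w,\widehat\pi\rangle$$

over the ball $\|w-w^*\|\le a/2$. Its gradient is $G(w)-\widehat\pi$. At a boundary point $w=w^*+u$, Eq. (4) and Eq. (5) give

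$$\frac{\langle u,\nabla L(w)\rangle}{\|u\|}\le\Delta-\frac{(\lambda-\Delta)\|u\|}{b+\|u\|}\le\frac{\lambda a}{8b}-\frac{7\lambda a}{24b}<0.$$

The maximizer is thus an interior point. It is a positive vector with $G(w)=\widehat\pi$, and so it minimizes Eq. (3) over $\mathbb R^K$. $\square$

### B.2 Counterexamples Without the Boundedness Conditions

In all three examples, $K=2$, $\pi=(1/2,1/2)$, and Assumptions 2.1 and 4.1 hold.

**Negative weights.** Let $P_X$ be uniform on three points at which $\eta_1$ equals $1/8$, $5/8$ and $3/4$, and let $\mathcal F=\{\eta\}$. With probability tending to one as $n_p,n_q\to\infty$, all three points occur in $D_q^u$ and $1/4<\widehat\pi_1<9/16$.

On the line $w=\mathbf 1+t(\widehat\pi_2,-\widehat\pi_1)$, we have $\langle w,\widehat\pi\rangle=1$ and $\langle w,\eta\rangle=1+t(\eta_1-\widehat\pi_1)$. The function $t\mapsto\sum_{x\in D_q^u}\log|\langle w,\eta(x)\rangle|$ tends to $-\infty$ at exactly two negative values of $t$, both below $-1/\widehat\pi_2$. It therefore has a critical point between them.

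At this point $G(w)$ is parallel to $\widehat\pi$, and $\langle w,G(w)\rangle=1$ forces $G(w)=\widehat\pi$. Thus $w$ is a global minimizer over $\mathbb R^2$ with $w_1<0<w_2$. Its distance from $w^*$ is at least $a$ although $\varepsilon\to0$, and $\widehat q$ has negative entries.

**Zero weights.** Let $X=Y$, $q(1)=0.9$ and $\mathcal F=\{f\}$, where $f(1)=(2/3,1/3)$ and $f(2)=(1/3,2/3)$. With probability tending to one, $\widehat\pi_1<3/5$ and the target frequencies $\nu_1,\nu_2$ satisfy $\nu_1\ge8\nu_2>0$.

For nonzero $w\ge0$, we have $\langle w,f(1)\rangle\le2\langle w,f(2)\rangle$. Hence $G(w)=\alpha_1f(1)+\alpha_2f(2)$ with $\alpha_1\ge4\alpha_2>0$. It follows that $G_1(w)/(G_1(w)+G_2(w))\ge3/5$, so $G(w)\ne\widehat\pi$. The Jacobian of $G$ is negative definite, so the objective has no stationary point in the open quadrant.

A minimizer over the closed quadrant exists, because the objective diverges at the origin and approaches $\|\widehat\pi\|^2$ from below at infinity. Every such minimizer has a zero entry. Thus $\mathcal R_q(\widehat q)=\infty$, while $\varepsilon$ is finite.

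**Unbounded loss.** Let $P_X$ be uniform on $[0,1]$ and $Y=1+\mathbf 1\{X>1/2\}$. Let $\mathcal F$ consist of the predictors $(\mathbf 1\{x\le\theta\},\mathbf 1\{x>\theta\})$ for $\theta\in[0,1]$. Then $\mathrm{VC}(\mathcal F)=1$ and $\eta\in\mathcal F$. Almost surely, a nondegenerate interval of thresholds minimizes the empirical risk. Each of them other than $\theta=1/2$ has infinite target risk under any positive reweighting.
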